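# The Logarithmic Worst-Case Rate of Gaussian Density Correction for Basis-Function Responses

Claude

*Autonomous unpublished manuscript*

## Abstract

Irregular time series are often summarized by their responses to temporal basis functions. Li and Chen (2026) showed that weighting $L$ observations by the reciprocal of the timestamp density $p\ge\rho$ estimates these responses with error $O(1/(\rho\sqrt L))$. Their network, however, replaces $p$ by a Gaussian kernel density estimate with a learnable bandwidth. We determine how much of the guarantee survives this replacement. For a fixed Lipschitz signal and Lipschitz bases satisfying a nondegeneracy condition, and for all sufficiently small $\rho$, the worst-case error has exact order
$$\min\{1,\ \log(1/\rho)/\log L\}.$$
The lower bound holds for all bandwidths simultaneously, so no way of learning the bandwidth avoids it. A bandwidth computed from the timestamps alone attains the upper bound. We also characterize the rates that a single fixed density can force. Finally, half a derivative of $p$ in $L^2$ restores the rate $L^{-1/2}$, and no smaller order of smoothness does so in general. The proofs combine an entropy inequality for the mass lost by the weights with a density that forces a loss at every scale.

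## 1. Introduction

When timestamps are unevenly distributed, a plain average overrepresents the densely observed periods. The Debiased Neural Basis-Function Network (DNBNet) of Li and Chen (2026) addresses this by dividing each observation by the timestamp density. Its guarantee requires only that this density be bounded below, which allows sampling that is bursty on many time scales.

The guarantee concerns the true density, while the network uses a Gaussian kernel density estimate (KDE). Two questions remain. **1) Accuracy without smoothness:** does the implemented correction keep a polynomial rate under the same condition on the density? **2) The value of a learnable bandwidth:** a density that defeats one bandwidth may be harmless for another, so can a well-chosen bandwidth always escape?

We show that the first answer is no, and that the best bandwidth gives exactly a logarithmic worst-case rate. Table 1 compares the results.

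**Table 1.** Response error for fixed Lipschitz signals and bases. The theorems give the full conditions.

| Weights | Timestamp density | Error | Source |
|---|---|---|---|
| True $1/p$ | $p\ge\rho$ | $O_P(1/(\rho\sqrt L))$ | Li and Chen (2026) |
| KDE | continuous, bounded below, smoothness $\alpha\le\frac12$ in every $L^q$ | $O_P(L^{-\alpha/(\alpha+1)})$ | Azaïs et al. (2018) |
| Gaussian KDE, best bandwidth | $p\ge\rho$, $\rho$ small | worst case $\Theta(\min\{1,\frac{\log(1/\rho)}{\log L}\})$ | Theorem 3.2 |
| Gaussian KDE, best bandwidth | bounded below, smoothness $\alpha\le\frac12$ in $L^2$ | $O(L^{-2\alpha/(2\alpha+1)})$, sharp for $\alpha<\frac12$ | Theorem 3.4 |

- **A lower bound for all bandwidths at once.** We construct a bounded density that defeats even a bandwidth chosen with knowledge of the true responses.
- **A matching upper bound.** The error is controlled by the observable mass missing from the weights. A reverse Kullback–Leibler divergence bounds the population version of this deficit, summed over geometrically spaced bandwidths.
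- **Two sharp thresholds.** We obtain a summability test for fixed densities and identify the smoothness needed for the rate $L^{-1/2}$.

## 2. Related Work

### 2.1 Integration with an Estimated Density

Delyon and Portier (2016) proved that KDE weights can outperform the true importance weights when the density is smooth. Clémençon and Portier (2018) gave nonasymptotic bounds. The closest result is that of Azaïs et al. (2018, Theorem 8 of the arXiv version), which also covers Markov designs. In one dimension, their bound contains $h^\alpha+1/(Lh)$ for a density of Nikolskii smoothness $\alpha$. It reaches $L^{-1/2}$ at $\alpha=1$ and gives no rate without smoothness. Aeckerle-Willems et al. (2026) study the different problem in which a KDE serves as the proposal. We know of no earlier sharp rate for densities that are only bounded below.

Weights built from spacings or nearest neighbors are a classical alternative (Yakowitz et al., 1978; see also Leluc et al., 2023). Our lower bounds do not apply to them.

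### 2.2 Inverse Kernel Weights and Their Mass

The same weights appear in density compensation for MRI (Jackson et al., 1991) and in diffusion maps (Coifman and Lafon, 2006). Their sum is a Gaussian version of the *spread* of Willerton (2012). Our Lemma 4.1 is a localized form of his comparison of spread with Leinster's magnitude. Cronie and van Lieshout (2018) select a bandwidth by matching this sum to the window size, and our selector is a penalized variant of theirs.

Finding a good scale by telescoping an entropy is a familiar device (e.g., Tao, 2016). Our hard density is a stopped variant of the four-adic martingales of Kahane (1969). The new ingredients are the inequalities that connect entropy and multiscale oscillation to the mass deficit.

## 3. Preliminaries and Main Results

### 3.1 Problem Definition

Let $t_1,\dots,t_L$ be independent with density $p$ on $\mathcal T=[0,1]$. We observe the pairs $(t_i,x(t_i))$ and estimate
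$$c_k=\frac{\int_{\mathcal T}x\phi_k}{\int_{\mathcal T}\phi_k},\qquad k=1,\dots,K.$$

**Assumption 3.1.** The functions $x,\phi_1,\dots,\phi_K$ are fixed and Lipschitz, with $|x|\le1$, $\phi_k\ge0$ and $\int\phi_k>0$. For some index $k_*$, the signal $x$ is not constant on $\{\phi_{k_*}>0\}$.

The last condition is needed only for the lower bounds. The signal $x(t)=t$ satisfies it for every basis. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $x$ and the basis.

### 3.2 Density-Corrected Responses

Let $\kappa_h$ be the $N(0,h^2)$ density, and write $\nu(u)=\int u\,d\nu$. The response that DNBNet computes from the unpooled sequence is
$$\tilde c_k(h)=\frac{\nu_h(x\phi_k)}{\nu_h(\phi_k)},\qquad \nu_h=\sum_{i=1}^Lw_i\delta_{t_i},\qquad w_i=\frac1{\sum_{j=1}^L\kappa_h(t_i-t_j)},$$
with the convention $0/0=0$. Its error is $\mathcal E_L(h)=\max_k|\tilde c_k(h)-c_k|\le2$.

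All our upper bounds use the same bandwidth:
$$\hat h\in\arg\min\{\Gamma(h):h=4^{-j},\ j\in\mathbb Z,\ 1\le4^j\le L\},\qquad \Gamma(h)=1-\nu_h(1)+12h.$$
For a softmax basis, $L\nu_h(1)$ is the sum of the basis masses that DNBNet already computes.

### 3.3 Exact Rates of the Correction

Write $\mathrm{KL}(p)=-\int_{\mathcal T}\log p$ for the divergence of the uniform law from $p$. If $p\ge\rho$, then $\mathrm{KL}(p)\le\log(1/\rho)$.

**Theorem 3.2 (Worst-case rate).** *Under Assumption 3.1, there are positive constants $c,C,h_0,L_0$ and $\rho_0\le1/16$, depending only on $x$ and the basis, such that the following hold for $L\ge L_0$.*

*(a) For every density $p$,*
$$\mathbb E\,\mathcal E_L(\hat h)\le C\Big(\frac{\mathrm{KL}(p)}{\log L}+L^{-1/4}\Big).$$

*(b) For every $0<\rho\le1/16$ there is a density $\rho\le p\le2$, depending on $L$, such that with probability at least $1-L^{-2}$,*
$$\inf_{0<h\le h_0}\mathcal E_L(h)\ge c\min\Big\{1,\frac{\log(1/\rho)}{\log L}\Big\}.$$
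*If $\rho\le\rho_0$, the infimum may be taken over all $h>0$.*

*Proof.* See Appendices B and D. ∎

Hence, uniformly in $\rho\le\rho_0$ and $L\ge L_0$,
$$\sup_{p\ge\rho}\mathbb E\inf_{h>0}\mathcal E_L(h)\ \asymp\ \sup_{p\ge\rho}\mathbb E\,\mathcal E_L(\hat h)\ \asymp\ \min\Big\{1,\frac{\log(1/\rho)}{\log L}\Big\}.$$
For example, take $\rho=L^{-1/4}$. **The true weights then have error $O_P(L^{-1/4})$, while the KDE weights can have error bounded away from zero at every bandwidth.**

Slow convergence also occurs for densities that do not change with $L$.

**Theorem 3.3 (Fixed densities).** *Under Assumption 3.1, fix $0<\rho\le\rho_0$ and a positive nonincreasing sequence $(r_L)$.*

*(a) If $\sum_Lr_L/L=\infty$, every density $p\ge\rho$ satisfies $\liminf_L\mathbb E\,\mathcal E_L(\hat h)/r_L=0$.*

*(b) If $\sum_Lr_L/L<\infty$, there are a single density $\rho\le p\le2$ and $c'>0$ such that, for all large $L$, $\inf_{h>0}\mathcal E_L(h)\ge c'r_L$ with probability at least $1-L^{-2}$.*

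*Proof.* See Appendices B and D. ∎

One density can therefore keep the error above a multiple of $1/(\log L\,(\log\log L)^2)$ for all large $L$. No density that is bounded below can do so with the square removed.

Let $\mathcal N_\alpha(R)$ be the set of densities whose periodic extension satisfies $\int_0^1(p(t+u)-p(t))^2dt\le R|u|^{2\alpha}$ for all $u$.

**Theorem 3.4 (Smoothness threshold).** *Suppose Assumption 3.1 holds.*

*(a) If $0<\alpha\le1/2$, $p\in\mathcal N_\alpha(R)$ and $p\ge\rho>0$, then $\mathbb E\,\mathcal E_L(\hat h)\le C'L^{-2\alpha/(2\alpha+1)}$, where $C'$ may depend on $\rho$ and $R$.*

*(b) Let $0<\alpha<1/2$. Suppose that the sets where $(x-c_{k_*})\phi_{k_*}$ is positive and negative are finite unions of intervals. Then there are $\rho,R,c'>0$ and a single $p\in\mathcal N_\alpha(R)$ with $\rho\le p\le2$ such that, for all large $L$, $\inf_{h>0}\mathcal E_L(h)\ge c'L^{-2\alpha/(2\alpha+1)}$ with probability at least $1-L^{-2}$.*

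*Proof.* See Appendices B and D. ∎

## 4. The Mass Deficit of Density Correction

We first reduce the error to missing mass. We then bound that mass by entropy, pass from the population to the sample, and construct the hard density. Lemmas 4.1–4.4 are proved in Appendix A.

### 4.1 Missing Mass Controls the Error

Up to a boundary term, the correction never gives an interval too much weight.

**Lemma 4.1.** *Let $\mu$ be a nonzero positive measure on $\mathbb R$ with $\kappa_h*\mu$ finite, and let $\nu=\mu/(\kappa_h*\mu)$. Every bounded interval $I$ satisfies $\nu(I)\le|I|+6h$. Every integrable $u\ge0$ of finite pointwise total variation satisfies*
$$\nu(u)\le\int_{\mathbb R}u+3h\,\mathrm{TV}(u).$$

If little mass is missing overall, the weights must therefore be nearly correct on every interval.

**Lemma 4.2.** *Under Assumption 3.1, $\mathcal E_L(h)\le C\,\Gamma(h)$ for all timestamps and all $h>0$.*

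### 4.2 Entropy Controls the Missing Mass

Let $F$ be locally integrable and $1$-periodic, with $\inf F>0$. Define
$$F_s=\kappa_s*F,\qquad H(s)=\int_0^1\log F_s,\qquad D_h(F)=1-\int_0^1\frac F{F_h}.$$

**Lemma 4.3.** *We have $0\le D_h(F)\le15\,[H(2h)-H(h/2)]$. Consequently,*
$$\sum_{j\ge0}D_{4^{-j}}(F)\le15\Big[\log\int_0^1F-\int_0^1\log F\Big].\tag{1}$$

A sample of size $L$ offers about $\log L$ usable scales. By (1), one of them has deficit $O(\mathrm{KL}(p)/\log L)$.

### 4.3 From Population Weights to Sample Weights

Put $\eta_h=\kappa_h(0)/L=1/(\sqrt{2\pi}Lh)$.

**Lemma 4.4.** *The measure $\mathbb E\nu_h$ has a density $e_h$. For every $0\le\pi\le p$ with $\int\pi>0$,*
$$\frac p{\kappa_h*p+\eta_h}\le e_h\le\frac p{\kappa_h*\pi+\gamma\eta_h},\qquad\gamma=1-\frac{\kappa_{h/\sqrt2}*\pi}{\sqrt2\,\kappa_h*\pi}\in[0,1).$$
*Here $p$ and $\pi$ are extended by zero outside $\mathcal T$.*

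### 4.4 A Density That Loses Mass at Every Scale

Let $\phi=\phi_{k_*}$ and $g=\pm(x-c_{k_*})\phi$, with the sign chosen so that $|\{g>0\}|\le1/2$. Then $G:=\int g_+=\int g_->0$. Whenever $\nu_h(g)\ne0$,
$$\mathcal E_L(h)\ge|\nu_h(g)|/\nu_h(\phi).\tag{2}$$
Fix a closed interval $J\subset(0,1)$ of positive length such that
$$g_0:=\min_Jg>0,\qquad\max_Jg\le2g_0,\qquad\theta:=G^{-1}\int_Jg\le\frac1{16}.$$

Fix $\sigma>0$ and $\zeta\in(0,1)$. A sequence $(a_n)_{n\ge0}$ is *admissible* for $\rho\le1/16$ if
$$0<a_0\le\frac1{10},\qquad\frac{a_n}2\le a_{n+1}\le a_n,\qquad a_n^2\ge\sigma4^{-\zeta n},\qquad\sum_na_n^2\le\frac{\log(1/\rho)}{200}.$$

Let $\ell_n=4^{-n}|J|$. The grid $\min J+\ell_n\mathbb Z$ divides $\mathbb R$ into *cells of generation $n$*. Start with $f_0\equiv1$. Call a generation-$n$ cell *active* if it lies in $J$ and $|\log f_n|\le B:=\frac18\log(1/\rho)$ on it. To obtain $f_{n+1}$, multiply $f_n$ on the four quarters of each active cell by
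$$1,\qquad1+a_n,\qquad1-a_n,\qquad1,$$
and leave it unchanged elsewhere.

Each step changes $\log f_n$ by less than $1/3<B$, so $\rho^{1/4}\le f_n\le\rho^{-1/4}$. On $J$ the sequence is a bounded martingale, and outside $J$ it equals $1$. Let $f$ be its limit. The mean $f_Q$ of $f$ on a generation-$n$ cell $Q$ is the value of $f_n$ there. Define
$$p=bf\ \text{ on }\{g>0\},\qquad p=A\ \text{ on }\{g\le0\},\qquad b=\rho^{3/4}\le\frac18,\tag{3}$$
where $A$ makes $\int_{\mathcal T}p=1$. Then $1\le A\le2$ and $\rho\le p\le2$.

**Proposition 4.5.** *Let $p$ be given by (3) with admissible amplitudes, and put*
$$\varepsilon_L=\min_{n\ge0}\,(a_n^2+4^n/L).$$
*There are $c,h_0,\rho_0>0$, depending only on $x,\phi,\sigma,\zeta$, with the following property. Let $\delta>0$, and let $L$ exceed a threshold depending only on these quantities and $\delta$. If $\rho\varepsilon_L\ge L^{-1/2+\delta}$, then with probability at least $1-L^{-2}$,*
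$$\mathcal E_L(h)\ge c\,\varepsilon_L\quad\text{for all }0<h\le h_0.$$
*If also $\rho\le\rho_0$, the conclusion holds for all $h>0$.*

*Proof.* See Appendix C. ∎

## 5. Conclusion

For Lipschitz signals and bases, and densities that are only bounded below, Gaussian KDE correction has a logarithmic worst-case rate. A polynomial guarantee therefore needs either more regularity of the density or different weights.

The estimation problem itself is much easier. Weight each timestamp by the length of its Voronoi cell. The expected distance from a point of $\mathcal T$ to the sample is at most $\int_0^1(1-\rho s)^Lds\le1/(\rho L)$, so these classical weights have expected response error $O(1/(\rho L))$.

Our results concern the unpooled response, with the basis fixed before the hard density is chosen. They make no claim about other kernels or about the forecasting accuracy of the trained network. The constants are not optimized, and the value of $\rho_0$ given by the proof is very small.

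## Appendix A. Proofs of the Mass Lemmas

Throughout the appendices, $Z$ and $Z'$ are independent standard normal variables.

### A.1 Proof of Lemma 4.1

We may take $I=[s_1,s_2]$ with $\mu(I)>0$. Restricting $\mu$ to $I$ only increases $\nu(I)$, so assume that $\mu$ is supported in $I$. Let $q=\kappa_h*\mu$, and use the positive semidefinite form
$$\langle\mu_1,\mu_2\rangle=\iint\kappa_h(s-t)\,\mu_1(ds)\,\mu_2(dt).$$
Since $2/(q(s)q(t))\le q(s)^{-2}+q(t)^{-2}$, we have $\langle\nu,\nu\rangle\le\nu(I)$.

Let $\xi$ be Lebesgue measure on $I$ plus an atom of mass $h\sqrt{\pi/2}$ at each endpoint. The bound $\mathbb P(Z>z)\le\frac12e^{-z^2/2}$ for $z\ge0$ gives $\kappa_h*\xi\ge1$ on $I$. In $\langle\xi,\xi\rangle$, the Lebesgue part contributes at most $|I|$. The cross terms and the atomic part each contribute at most $\sqrt{2\pi}h$. Therefore
$$\nu(I)^2\le\langle\nu,\xi\rangle^2\le\langle\nu,\nu\rangle\langle\xi,\xi\rangle\le\nu(I)\,(|I|+6h).$$

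For the second assertion, apply the first to each component of $\{u>s\}$ and integrate over $s>0$. The number of components has integral at most $\mathrm{TV}(u)/2$. ∎

### A.2 Proof of Lemma 4.2

Lemma 4.1 gives $\Gamma(h)\ge6h$. For Lipschitz $u$, apply that lemma to both functions $(\|u\|_\infty\pm u)1_{\mathcal T}$. Their variation is at most $4\|u\|_\infty+\mathrm{Lip}(u)$, so
$$\Big|\nu_h(u)-\int_{\mathcal T}u\Big|\le\|u\|_\infty\Gamma(h)+3h\,\mathrm{Lip}(u)\le(\|u\|_\infty+\mathrm{Lip}(u))\,\Gamma(h).$$
Take $u=(\tilde c_k-x)\phi_k$. Then $\nu_h(u)=0$ and $\int u=(\tilde c_k-c_k)\int\phi_k$. Since $|\tilde c_k|\le1$, both $\|u\|_\infty$ and $\mathrm{Lip}(u)$ are at most $C$. ∎

### A.3 Proof of Lemma 4.3

By Jensen's inequality, $H$ is nondecreasing and lies between $\int_0^1\log F$ and $\log\int_0^1F$. Thus (1) follows from the first assertion by telescoping.

Jensen's inequality also gives $1/F_h\le\kappa_{h/\sqrt2}*(1/F_{h/\sqrt2})$. Multiply by $F$, integrate over a period and move the convolution onto $F$. This gives $D_h(F)\ge0$.

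For the upper bound, fix $y$ and put
$$u(z)=\frac{F(y+hz)}{F_{2h}(y)}-1,\qquad v(z)=\frac{F_{h/2}(y+hz)}{F_{2h}(y)}-1.$$
Applying $1/s\ge2-s$ with $s=F_h(y+hZ)/F_{2h}(y)$ yields
$$\begin{aligned}\kappa_h*(F/F_h)(y)&\ge\mathbb E\big[(1+u(Z))(1-u(Z+Z'))\big]\\&=1+\frac{F_h(y)-F_{\sqrt2h}(y)}{F_{2h}(y)}-\mathbb E\big[u(Z)u(Z+Z')\big].\end{aligned}\tag{4}$$

The vector $(Z,Z+Z')$ has the law of $W$ plus an independent $N(0,I_2/4)$ vector, where $W$ is centered Gaussian with covariance
$$\begin{pmatrix}3/4&1\\1&7/4\end{pmatrix}.$$
The last expectation in (4) therefore equals $\mathbb E[v(W_1)v(W_2)]$. This covariance has determinant $5/16$ and eigenvalues below $T=15/4$. Hence the density of $W$ is at most $3\sqrt5\,\kappa_{\sqrt T}\otimes\kappa_{\sqrt T}$.

Since $T+1/4=4$, the function $(1+v)\kappa_{\sqrt T}$ is a probability density. Pinsker's inequality gives
$$\mathbb E[v(W_1)v(W_2)]\le3\sqrt5\Big(\int|v|\,\kappa_{\sqrt T}\Big)^2\le-6\sqrt5\int\kappa_{\sqrt T}\log(1+v).$$
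The integral of the right side over $y\in[0,1]$ is $6\sqrt5\,[H(2h)-H(h/2)]$. Integrating (4), we obtain
$$D_h(F)\le\int_0^1\Big(1-\frac{F_h}{F_{2h}}\Big)+\int_0^1\Big(\frac{F_{\sqrt2h}}{F_{2h}}-1\Big)+6\sqrt5\,[H(2h)-H(h/2)].$$
The first integral is at most $H(2h)-H(h)$, because $1-s\le-\log s$. The second equals $-D_{\sqrt2h}(F_{\sqrt2h})\le0$. Finally, $1+6\sqrt5<15$. ∎

### A.4 Proof of Lemma 4.4

Fix $t$. Let $Y_j=e^{-(t-t_j)^2/(2h^2)}$ and $S=\sum_{j=2}^LY_j$. Conditioning on one timestamp gives
$$e_h(t)=\frac{p(t)}{\eta_h}\,\mathbb E\frac1{1+S}.$$
The lower bound follows from Jensen's inequality and $\mathbb ES\le(\kappa_h*p)(t)/\eta_h$.

For the upper bound, independently retain each $Y_j$ with probability $\pi(t_j)/p(t_j)$, and otherwise replace it by zero. Denote the results by $Y_j'$ and $S'\le S$. Put $\lambda=L\,\mathbb EY_1'=(\kappa_h*\pi)(t)/\eta_h$. Let $Y^*$ be independent of $S'$, with the size-biased law of $Y_1'$. Then $0<Y^*\le1$ and $\mathbb EY^*=1-\gamma$.

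Set $V=1/(1+S')$. Exchangeability and two applications of Jensen's inequality give
$$1\ge L\,\mathbb E\frac{Y_1'}{Y_1'+S'}=\lambda\,\mathbb E\frac1{Y^*+S'}\ge\lambda\,\mathbb E\frac V{1-\gamma V}\ge\frac{\lambda\,\mathbb EV}{1-\gamma\,\mathbb EV}.$$
Hence $\mathbb E(1+S)^{-1}\le\mathbb EV\le1/(\lambda+\gamma)$. ∎

## Appendix B. Proofs of the Upper Bounds

Let $\bar p$ be the periodic extension of $p$, so that $\bar p_h:=\kappa_h*\bar p\ge\kappa_h*p$. By Lemma 4.2, every $h$ in the selection grid satisfies $\mathbb E\,\mathcal E_L(\hat h)\le C\,\mathbb E\Gamma(h)$.

**Proof of Theorem 3.2(a).** Assume $\mathrm{KL}(p)<\infty$, and put $\beta=L^{-1/2}$. For $L^{-1/2}\le h\le L^{-1/4}$ we have $\eta_h\le\beta$. Lemma 4.4 and Jensen's inequality give
$$1-\mathbb E\nu_h(1)\le D_h(\bar p+\beta)+\int_0^1\frac\beta{\bar p_h+\beta}\le D_h(\bar p+\beta)+\int_0^1\frac\beta{p+\beta}.$$
The last integral is at most $L^{-1/4}+|\{p<L^{-1/4}\}|$. The function $p-1-\log p$ is nonnegative with integral $\mathrm{KL}(p)$. By Markov's inequality, that set has measure at most $C\,\mathrm{KL}(p)/\log L$.

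Concavity gives $\log\frac{p+\beta}{1+\beta}\ge\frac{\log p}{1+\beta}$. Thus (1) implies $\sum_jD_{4^{-j}}(\bar p+\beta)\le15\,\mathrm{KL}(p)$. At least $c\log L$ grid bandwidths lie in $[L^{-1/2},L^{-1/4}]$, so one of them has deficit at most $C\,\mathrm{KL}(p)/\log L$. ∎

When $p\ge\rho$, Lemma 4.4 and $1/(\bar p_h+\eta_h)\ge(1-\eta_h/\rho)/\bar p_h$ give the simpler bound
$$\mathbb E\Gamma(h)\le D_h(\bar p)+\frac1{\rho Lh}+12h.\tag{5}$$

**Proof of Theorem 3.3(a).** Take $L=16^j$ and $h=4^{-j}$ in (5). By (1), $\sum_j\mathbb E\,\mathcal E_{16^j}(\hat h)<\infty$. Cauchy condensation gives $\sum_jr_{16^j}=\infty$, and the claim follows. ∎

**Proof of Theorem 3.4(a).** For a random variable $X\ge\rho$, Taylor's theorem gives $\log\mathbb EX-\mathbb E\log X\le\operatorname{Var}(X)/(2\rho^2)$. Apply this to $X=\bar p(y+2hZ)$, bound the variance by $\mathbb E(X-p(y))^2$, and integrate over $y$. Lemma 4.3 then yields
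$$D_h(\bar p)\le15\Big[H(2h)-\int_0^1\log p\Big]\le CR\rho^{-2}h^{2\alpha}.$$
Use (5) with a grid bandwidth $h\asymp L^{-1/(2\alpha+1)}$, noting that $h\le h^{2\alpha}$. ∎

## Appendix C. Proof of Proposition 4.5

No constant in this appendix depends on $\rho$, $L$ or the particular admissible sequence.

### C.1 Geometry of the Cascade

**Lemma C.1.** *(i) If an interval $I$ lies in a generation-$n$ cell $P$ and shares an endpoint with it, then*
$$\Big|\int_I(f-f_P)\Big|\le2a_nf_P|I|.$$

*(ii) At least a quarter of the generation-$n$ cells $Q\subset J$ are good, in the following sense. They are active, and for every generation-$(n+1)$ grid point $z\in Q$ and every $u\in\mathbb R$,*
$$\Big|\int_z^{z+u}(f-f_Q)\Big|\le Ca_nf_Q\,|u|\,2^{|u|/\ell_n},\tag{6}$$
*where $C$ is an absolute constant.*

*Proof.* (i) The outer quarters of a cell keep its mean, and the amplitudes do not increase. Passing to the smallest descendant of $P$ that contains $I$, we may therefore assume $|I|>|P|/4$.

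The increment $f_{n+i+1}-f_{n+i}$ has integral zero on every generation-$(n+i)$ cell. Only the cell cut by the free endpoint of $I$ can contribute to its integral over $I$. That contribution is at most $a_n(1.1)^if_P4^{-i-1}|P|$ in absolute value. Summing over $i\ge0$ gives $a_nf_P|P|/2.9\le2a_nf_P|I|$.

(ii) Let $U$ be uniform on $J$. Given its generation-$n$ cell, the increment $\log f_{n+1}(U)-\log f_n(U)$ has absolute mean at most $a_n^2$ and second moment at most $a_n^2$. Since $\sum a_n^2\le B/25$, the Doob decomposition gives $\mathbb E|\log f_n(U)|\le B/25+\sqrt B/5$. As $B>1/3$, Markov's inequality shows that fewer than half of the cells in $J$ are inactive.

Call $Q$ *deep* if, for every $4\le i\le n$, its distance from the generation-$(n-i)$ grid is at least $2^i\ell_n$. The fraction of cells that are not deep is at most $\sum_{i\ge4}2^{1-i}=1/4$. It remains to prove (6) for deep cells.

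The ratio of the values of $f_n$ across a grid point is fixed when that point first appears, because outer quarters keep their value. For points of generation $0$ it equals $1$. For a point first appearing in generation $j\ge1$, the ratio in either direction differs from $1$ by at most $3a_{j-1}\le0.3$.

Suppose that such a point, with $j=n-i$, lies at distance $d\ell_n$ from a deep cell $Q$. Then $2^i\le8(1+d)$, and so
$$3a_{j-1}\le6\cdot2^ia_n\le48(1+d)a_n.$$
A generation-$n$ cell $P$ at distance $d\ell_n$ from $Q$ is reached by crossing at most $d+1$ grid points. Hence
$$|f_P/f_Q-1|\le48(1+d)^2(1.3)^{d+1}a_n\le C2^da_n.$$
The same bound, with a larger $C$, holds for the quarters of $P$. The interval from $z$ to $z+u$ consists of whole generation-$(n+1)$ cells and at most one piece of the type treated in (i). Summing over these pieces proves (6). ∎

### C.2 The Population Deficit

**Lemma C.2.** *There is an absolute constant $M\ge24$ with the following property. For $h\le|J|/M$, define $n=n(h)$ by $Mh\le\ell_n<4Mh$, and put $q=\kappa_h*f$. Then*
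$$\int_Jg\,\frac fq\le\theta G-ca_n^2+Ch.$$

*Proof.* Put $\psi=\kappa_{h/\sqrt2}$, $m=\psi*f$ and $\nu(dt)=(f/q)\,dt$. Since $q=\psi*m$,
$$\omega(t):=q(t)\,(\psi*m^{-1})(t)-1=\frac12\iint\psi(t-y)\psi(t-y')\frac{(m(y)-m(y'))^2}{m(y)m(y')}\,dy\,dy'\ge0.$$
Outside $J$ we have $m\ge1/2$, because $f=1$ on a half-line. By Lemma C.1(i), the mass of $f1_J$ within distance $s$ of either endpoint is at most $2s$. Thus $\int_{J^c}\psi*(f1_J)\le Ch$, and
$$\int_J(1+\omega)\,d\nu=\int_{\mathbb R}\frac{\psi*(f1_J)}m\le|J|+Ch.\tag{7}$$

Let $Q$ be a good cell of generation $n$. Let $Q_2,Q_3$ be its middle quarters, and let $m_2,m_3$ be the means of $m$ on them. For $Q_i=[z_1,z_2]$,
$$\int_{Q_i}(m-f)=\int\psi(u)\Big[\int_{z_2}^{z_2+u}(f-f_Q)-\int_{z_1}^{z_1+u}(f-f_Q)\Big]du.$$
By (6) and $h\le\ell_n$, this has absolute value at most $Ca_nf_Qh$, with $C$ independent of $M$. Fix $M$ so large that $|m_i-f_{Q_i}|\le a_nf_Q/2$. Since $Q$ is active, $m_2-m_3\ge a_nf_Q$ and $m_2m_3\le2f_Q^2$.

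For $t,y\in Q$ we have $\psi(t-y)\ge c/\ell_n$. Restrict the integral defining $\omega$ to $Q_2\times Q_3$ and apply Cauchy–Schwarz. This gives
$$\omega(t)\ge c\,\frac{(m_2-m_3)^2}{m_2m_3}\ge\beta:=c'a_n^2\qquad(t\in Q),$$
where $c'\in(0,1]$ is an absolute constant.

Let $\mathcal G$ be the union of the $N\ge1$ good cells, so that $|\mathcal G|\ge|J|/4$. The set $J\setminus\mathcal G$ has at most $N+1$ components, and $6h(N+1)\le N\ell_n/2$. Lemma 4.1 gives $\nu(J\setminus\mathcal G)\le|J|-|\mathcal G|/2$.

Writing $\Delta=|J|-\nu(J)$, we obtain $\nu(\mathcal G)\ge|J|/8-\Delta$. Now (7) gives $\Delta+Ch\ge\beta(|J|/8-\Delta)$, and hence $\Delta\ge\beta|J|/16-Ch$. Finally, apply Lemma 4.1 to $(g-g_0)1_J$ to get
$$\nu(g1_J)\le\int_Jg-g_0\Delta+Ch.\qquad∎$$

### C.3 The Expected Imbalance

**Lemma C.3.** *There is $h_1>0$ such that, for $1/(6L)\le h\le h_1$, $\eta=\eta_h$ and $n=n(h)$,*
$$\mathbb E\nu_h(g_-)\ge\frac G{1+\eta}-Ch,\qquad\mathbb E\nu_h(g_+)\le\frac G{1+\eta}-c(a_n^2+\eta)+Ch.$$

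*Proof.* In this range $\eta\le3$. Keep $q=\kappa_h*f$, and extend $g$ by zero outside $\mathcal T$. We apply Lemma 4.4 on three regions.

*The region $\{g\le0\}$.* Since $p\le Af$ everywhere and $A\ge1$,
$$e_h\ge\frac1{q+\eta}\ge\frac1{1+\eta}-\frac{q-1}{(1+\eta)^2}.$$
Moreover, $\int g_-(q-1)=\int_J(\kappa_h*g_-)(f-1)$. The function $g_-$ vanishes on $J$ and is Lipschitz on $\mathcal T$, so $\kappa_h*g_-\le Ch$ on $J$. Also $\int_J|f-1|\le2$. This proves the first bound.

*The region $\{g>0\}\setminus J$.* Let $I$ be a component of $\mathcal T\setminus J$, and take $\pi=b1_I$. At points of $I$ at distance at least $2h$ from its ends, $\kappa_h*1_I\ge0.95$. There $\gamma\ge1/4\ge2b$, and so
$$e_h\le\frac1{\kappa_h*1_I+2\eta}.$$
At the remaining points of $I$, small $h_1$ ensures $\kappa_h*1_I\ge1/3$, so $e_h\le3$. Since $\int_I(1-\kappa_h*1_I)\le h$,
$$\int_{\mathcal T\setminus J}g_+e_h\le\frac{(1-\theta)G}{1+2\eta}+Ch.$$

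*The interval $J$.* Take $\pi=bf1_{\mathcal T}$. Then $e_h\le f/q^\circ$, where $q^\circ=\kappa_h*(f1_{\mathcal T})$. On $J$ we have $q-q^\circ\le e^{-c/h^2}$.

Each $t\in J$ lies in a cell of some generation $j$ with $h/4<\ell_j\le h$. The mean of $f$ on that cell is at least $0.9^j\ge4^{-j}\ge h/4$, so $q^\circ(t)\ge ch$. Consequently $e_h\le(1+Ch)f/q$ on $J$, and Lemma C.2 gives
$$\int_Jg\,e_h\le\theta G-ca_n^2+Ch.$$

Add the last two regions. Since $\theta\le1/16$ and $\eta\le3$,
$$\frac{1-\theta}{1+2\eta}+\theta-\frac1{1+\eta}=\frac\eta{1+2\eta}\Big(2\theta-\frac1{1+\eta}\Big)\le-\frac\eta{56}.$$
This proves the second bound. ∎

### C.4 Fluctuations

**Lemma C.4.** *If $p\ge\rho$, $h\le1$, $L\ge2$ and $r\ge2$, then every bounded $u$ satisfies*
$$\|\nu_h(u)-\mathbb E\nu_h(u)\|_r\le C_r\|u\|_\infty\frac{\log L}{\rho\sqrt L}.$$

*Proof.* Let $d_{\max}$ be the longest of the $L+1$ gaps into which the timestamps divide $\mathcal T$. Comparison with uniform spacings gives $\mathbb P(\rho d_{\max}>s)\le(L+1)e^{-Ls}$. Hence $\|d_{\max}\|_r\le C_r\log L/(\rho L)$.

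Some interval of length $h/2$ in $\mathcal T$ has $t_i$ as an endpoint. It contains at least $h/(2d_{\max})$ timestamps, each contributing at least $1/(3h)$ to $1/w_i$. Thus $w_i\le6d_{\max}$.

Delete $t_j$, and let $w_i'$ and $\nu_h'$ be the new weights and measure. Then $w_i'-w_i=w_iw_i'\kappa_h(t_i-t_j)$. Lemma 4.1 gives $\kappa_h*\nu_h'\le1+6/\sqrt{2\pi}<4$. Including the deleted weight,
$$|\nu_h(u)-\nu_h'(u)|\le5\|u\|_\infty\max_iw_i\le30\|u\|_\infty d_{\max}.$$
Since $\nu_h'(u)$ does not depend on $t_j$, the $j$-th Doob martingale difference $X_j$ of $\nu_h(u)$ satisfies $\|X_j\|_r\le60\|u\|_\infty\|d_{\max}\|_r$. Burkholder's inequality, in the form $\|\sum_jX_j\|_r^2\le C_r\sum_j\|X_j\|_r^2$ for $r\ge2$, completes the proof. ∎

### C.5 All Bandwidths Simultaneously

Put $h_*=1/(6L)$. The rescaled weights
$$W_i(h)=\kappa_h(0)\,w_i=\Big(\sum_je^{-(t_i-t_j)^2/(2h^2)}\Big)^{-1}\in[1/L,1]$$
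are nonincreasing in $h$. The ratio in (2) can be computed with either set of weights.

*Intermediate bandwidths.* For $n=n(h)$ we have $h\le4^{-n}$. Hence $a_n^2\ge\sigma h^\zeta$ and $\eta_h\ge c\,4^n/L$. Since $\zeta<1$, we can choose $h_0\le\min(h_1,1)$ so that the negative term in Lemma C.3 absorbs the terms $Ch$. As $\eta_h$ decreases in $h$, this gives
$$\mathbb E\nu_{h'}(g_+)-\mathbb E\nu_{h''}(g_-)\le-4\varepsilon\qquad\text{for }h_*\le h'\le h''\le\min(2h',h_0).$$
Here $\varepsilon=c\,\varepsilon_L$, and we take $c$ small enough that $\varepsilon\le G/100$.

Cover $[h_*,h_0]$ by a grid that contains both endpoints and has consecutive ratios at most $1+\tau$, where $\tau=\varepsilon/(14\|g\|_\infty)<1$. For large $L$, at most $L$ points are needed.

Apply Lemma C.4 and Markov's inequality with $r=\max(2,5/\delta)$, using $\rho\varepsilon_L\ge L^{-1/2+\delta}$. Outside an event of probability at most $2L^{-3}$, both $\nu_h(g_+)$ and $\nu_h(g_-)$ are within $\varepsilon$ of their means at every grid point.

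Let $h$ lie between consecutive grid points $h'$ and $h''$. Lemma 4.1 bounds the total mass by $7$ at every bandwidth up to $1$. Monotonicity of the $W_i$ therefore gives
$$\nu_h(g)\le(1+\tau)\nu_{h'}(g_+)-(1-\tau)\nu_{h''}(g_-)\le-2\varepsilon+14\tau\|g\|_\infty=-\varepsilon.$$
By (2), $\mathcal E_L(h)\ge\varepsilon/(7\|\phi\|_\infty)$.

*Small bandwidths.* Put $\Lambda=e^{1/(2h_0^2)}$ and $\bar g_\pm=L^{-1}\sum_ig_\pm(t_i)$. Since $\int_Jgf\le2g_0|J|\le2\int_Jg$, we have $\mathbb E\bar g_+\le2bG$. Also $\mathbb E\bar g_-=AG\ge G$. By Hoeffding's inequality, both averages are within $G/(12\Lambda)$ of their means outside an event of probability at most $4e^{-cL}$. In particular, $\bar g_+\le G/3$.

We have $\eta_{h_*}=6/\sqrt{2\pi}<3$ and $\eta_{h_*}/(1+\eta_{h_*})>0.7$. For $h\le h_*$ and large $L$, monotonicity and Lemma C.3 give
$$\frac1L\sum_iW_i(h)g(t_i)\le\bar g_+-\eta_{h_*}\nu_{h_*}(g_-)\le\frac G3-0.7G+Ch_*+3\varepsilon\le-\frac G4.$$
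As $W_i\le1$, (2) gives $\mathcal E_L(h)\ge G/(4\|\phi\|_\infty)$.

*Large bandwidths.* Let $\rho_0=(16\Lambda)^{-4/3}$. If $\rho\le\rho_0$, then on the same event $\bar g_+\le G/(4\Lambda)$ and $\bar g_-\ge G/2$. For $h\ge h_0$ we have $1\le LW_i(h)\le\Lambda$, so
$$\sum_iW_i(h)g(t_i)\le\Lambda\bar g_+-\bar g_-\le-G/4.$$
Hence $\mathcal E_L(h)\ge G/(4\Lambda\|\phi\|_\infty)$.

For large $L$ we have $\varepsilon_L\le1$, and the exceptional events have total probability at most $L^{-2}$. This proves Proposition 4.5. ∎

## Appendix D. Proofs of the Lower Bounds

Each bound follows from Proposition 4.5 by a choice of amplitudes. Let $N=\lfloor\log_4L\rfloor$. Since $4^n/L>1$ for $n>N$, every admissible sequence has $\varepsilon_L\ge a_N^2$. The first two proofs use $\sigma=10^{-3}$ and $\zeta=1/2$, so they share $h_0$ and $\rho_0$.

**Proof of Theorem 3.2(b).** Take $L$ large enough that $L^{-1/8}\le\rho_0$. If $\rho<L^{-1/8}$, replace $\rho$ by $L^{-1/8}$. This shrinks the class of densities and changes the claimed bound by a factor of at most $8$.

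We may thus assume $\epsilon:=\log(1/\rho)/\log L\le1/8$. Set
$$a_n^2=10^{-3}\big(2^{-n}+\epsilon\,2^{-(n-N)_+}\big).$$
Using $\rho\le1/16$,
$$\sum_na_n^2=10^{-3}\big(2+\epsilon(N+2)\big)\le10^{-3}\big(2.25+\log(1/\rho)\big)\le\frac{\log(1/\rho)}{200}.$$
The other admissibility conditions are immediate. We have $\varepsilon_L\ge10^{-3}\epsilon$, and $\rho\varepsilon_L\ge L^{-1/4}$ for large $L$, uniformly in $\rho$. Apply Proposition 4.5 with $\delta=1/4$. ∎

**Proof of Theorem 3.3(b).** The sequence $s_n=r_{4^n}+(n+1)^{-2}$ is nonincreasing, and it is summable by Cauchy condensation. Put $s_n'=\max_{j\le n}2^{j-n}s_j$. Then $s_n'\ge s_n$, $s_n'/2\le s_{n+1}'\le s_n'$ and $\sum s_n'\le2\sum s_n$. The amplitudes
$$a_n^2=10^{-3}\Big(2^{-n}+\frac{s_n'}{\sum_js_j'}\Big)$$
are admissible, because their squares sum to $0.003<(\log16)/200$. They do not depend on $L$, and
$$\varepsilon_L\ge a_N^2\ge c'\big(r_L+(N+1)^{-2}\big).$$
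Apply Proposition 4.5 with $\delta=1/4$. ∎

**Proof of Theorem 3.4(b).** Take $\zeta=2\alpha$, $\sigma=10^{-3}(1-4^{-2\alpha})$ and $a_n^2=\sigma4^{-2\alpha n}$. Let $\rho$ be the constant $\rho_0$ that Proposition 4.5 gives for these parameters. The sequence is admissible. Separating the cases $4^n\le L^{1/(2\alpha+1)}$ and $4^n>L^{1/(2\alpha+1)}$ gives
$$\varepsilon_L\ge\sigma L^{-2\alpha/(2\alpha+1)}.$$
Since $2\alpha/(2\alpha+1)<1/2$, the proposition applies for a sufficiently small $\delta$.

It remains to check the smoothness of $p$. Constants may now depend on $\rho$ and $\alpha$. Orthogonality of the martingale increments gives
$$\|f-f_n\|_2^2\le C\sum_{j\ge n}a_j^2\le C4^{-2\alpha n}.$$
Generation $j\ge1$ introduces at most $4^j$ jumps, each of size at most $Ca_{j-1}$, and later steps do not change them. Therefore, for $\ell_{n+1}<|u|\le\ell_n$,
$$\|f_n(\cdot+u)-f_n\|_2^2\le C|u|\sum_{j\le n}4^{(1-2\alpha)j}\le C|u|^{2\alpha}.$$
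Together these give $\|f(\cdot+u)-f\|_2^2\le C|u|^{2\alpha}$ for $|u|\le\ell_0$. Boundedness handles larger shifts.

By the hypothesis on the sign sets, $p-b(f-1)$ is a step function on $\mathcal T$ with finitely many jumps. Its periodic extension contributes $O(\min\{|u|,1\})$ to the squared norm. Hence $p\in\mathcal N_\alpha(R)$ for some finite $R$. ∎
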